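# Approximating the Asymmetric Pickup and Delivery Traveling Salesman Problem with LIFO Loading

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *Pickup and Delivery Traveling Salesman Problem with LIFO Loading* (TSPPDL), one vehicle carries $n$ loads from their origins to their destinations and can unload only the most recently loaded item on board. We study the problem with one depot and nonnegative, possibly asymmetric, costs satisfying the triangle inequality. We give a deterministic polynomial-time $O(\log n)$-approximation algorithm that allows arbitrary demands and vehicle capacity. The ratio becomes constant for the variant in which the vehicle, once it starts unloading, must be emptied before the next pickup. We also show that no polynomial-time algorithm achieves a ratio $o(\log\log n)$ for the TSPPDL unless $\mathcal{NP}$ has randomized quasi-polynomial-time algorithms. This holds even without a capacity and with asymmetric costs in $\{0,1\}$.

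Keywords: asymmetric traveling salesman problem, pickup and delivery, LIFO, approximation algorithm, hardness of approximation.

## 1 Introduction

The *Pickup and Delivery Traveling Salesman Problem with LIFO Loading* (TSPPDL) asks for a cheapest route that serves $n$ transportation requests with a vehicle whose cargo space is a stack. It models rear-loaded trucks and automated guided vehicles in which freight cannot be rearranged.

The problem goes back to Ladany and Mehrez [13]. Carrabs et al. [4, 5] developed a branch-and-bound algorithm and a variable neighborhood search, and Tu et al. [21] based a heuristic on the representation of routes by trees. Our starting point is the branch-and-cut study of Cordeau, Iori, Laporte and Salazar González [9]. They define the problem on a directed graph and describe its solutions as *nested palindromes*. They also note that two extreme cases reduce to the *Asymmetric TSP* (ATSP): routes with one arc from a pickup to a delivery (a *PD arc*), and routes with $n$ such arcs. This raises the question of how much harder than the ATSP the cases in between are.

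The ATSP with the triangle inequality admits a constant-factor approximation. Svensson [18] proved this for node-weighted costs, and Svensson, Tarnawski and Végh [19] proved it in general; see [20, 22] for better constants. Friggstad [11] and Christalla and Traub [6] treat versions with several paths whose endpoints are prescribed. Alfandari and Toulouse [2] give guarantees for LIFO routing when all pickups precede all deliveries. With one stack, this is the first extreme case above.

We know of no earlier nontrivial guarantee for the asymmetric TSPPDL with interleaved pickups and deliveries. We prove the following two results, in which OPT is the optimal cost and logarithms have base 2.

**Theorem 1.** *Suppose that costs are nonnegative and satisfy the triangle inequality, and that the route starts and ends at the same depot. For arbitrary demands and capacity, a deterministic polynomial-time algorithm finds a feasible TSPPDL route of cost $O(1+\log p)\cdot \mathrm{OPT}$, where $p\le n$ is the number of PD arcs of an optimal route.*

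**Theorem 2.** *There is a constant $\gamma>0$ such that no polynomial-time algorithm approximates the asymmetric TSPPDL within $\gamma\log\log n$, unless every problem in $\mathcal{NP}$ has a bounded-error randomized quasi-polynomial-time algorithm. This holds for uncapacitated instances with one depot and costs in $\{0,1\}$ that satisfy the triangle inequality.*

Under this assumption, nesting makes the problem strictly harder to approximate than the ATSP. On the other hand, the LIFO rule makes capacitated routing much easier to approximate. Without it one obtains the non-preemptive dial-a-ride problem. For that problem, Zhao and Xiao [23] show that the Exponential Time Hypothesis excludes ratios polylogarithmic in the number of locations, even with symmetric costs.

The main difficulty in Theorem 1 is the empty travel between palindromes. With asymmetric costs the vehicle cannot retrace its steps cheaply, so the cost of this travel depends jointly on the first requests of all the palindromes. We show how to choose these requests from a fractional solution, and how to make this choice within Svensson's algorithm at a constant total loss.

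Section 2 defines the problem and reduces it to covering the requests by palindromes. Section 3 introduces a linear program and studies its solutions. Section 4 rounds this program and proves Theorem 1. Theorem 2 is proved in Section 5, and conclusions follow in Section 6.

## 2 Problem Description

Let $G=(N,A)$ be the complete directed graph on $N=\{0\}\cup P\cup D$, where $0$ is the depot, $P=\{1,\dots,n\}$ and $D=\{n+1,\dots,2n\}$. Request $i$ has pickup node $i$, delivery node $n+i$ and demand $q_i\in(0,Q]$, where $Q$ is the capacity. All data are rational. The costs satisfy $c_{uv}\ge0$, $c_{vv}=0$ and the triangle inequality.

A *route* is a Hamiltonian circuit starting at $0$. It is *feasible* if each $i$ precedes $n+i$, the load never exceeds $Q$, and no two requests appear in the order $i,j,n+i,n+j$. Deleting requests from a feasible route preserves feasibility and does not increase the cost.

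We write $\delta^-(S)$ for the set of arcs entering $S$, and we use two known results.

**Fact A (integrality of flows).** Consider a network with nonnegative costs and with integer lower and upper bounds on arc flows and node throughputs. Given a feasible flow or circulation, an integer one of no greater cost can be found in polynomial time.

**Fact B ([19, 20]).** There is a constant $\rho\le 23$ with the following property. Let $x\ge 0$ be a circulation in a directed graph with nonnegative costs, such that $x(\delta^-(S))\ge1$ for every nonempty proper node subset $S$. Then a closed walk through all nodes, of cost at most $\rho$ times that of $x$, can be found in polynomial time.

### 2.1 Palindromes and their linking cost

For $i,j\in P$ define
$$w_{ij}=c_{ij}+c_{n+j,n+i},\qquad b_i=c_{i,n+i}.$$
The mirrored costs $w$, which also underlie the reductions in [2, 9], satisfy the triangle inequality. Moreover,
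$$b_i\le w_{ij}+b_j. \tag{1}$$

A *palindrome* is a sequence $(i_1,\dots,i_k)$ of requests, possibly with repetitions. It represents the walk $i_1,\dots,i_k,n+i_k,\dots,n+i_1$, whose cost is $\sum_{s<k}w_{i_si_{s+1}}+b_{i_k}$. Its *head* is $i_1$. A route is *palindromic* if it is a concatenation of palindromes. Equivalently, once the vehicle starts unloading, it is emptied before the next pickup.

For $z\in\mathbb R_+^P$, the *linking cost* $\tau(z)$ is the minimum cost of a circulation in $G$ that carries at least $z_i$ units on each arc $(i,n+i)$. For a family $\Pi$ of palindromes, let $c(\Pi)$ be its total cost and let $h(\Pi)_i$ be the number of its members with head $i$. Define
$$\operatorname{val}(\Pi)=c(\Pi)+\tau(h(\Pi)).$$

**Proposition 1.**

a) The function $\tau$ is nondecreasing, subadditive and positively homogeneous, and $\tau(z)\ge\sum_i b_iz_i$.

b) Moving an amount $\varepsilon$ from $z_i$ to $z_j$ increases $\tau$ by at most $\varepsilon(w_{ij}+b_j-b_i)$.

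c) The vector $g$ with $g_i=q_i/Q$ satisfies $\tau(g)\le\mathrm{OPT}$.

**Proof.** Part a) follows from the definition. For b), reroute $\varepsilon$ units from the arc $(i,n+i)$ to the walk $i,j,n+j,n+i$. For c), view an optimal route as a unit circulation. For each $i$, reroute $g_i$ units from its subpath between $i$ and $n+i$ to the arc $(i,n+i)$. The capacity constraint keeps all flows nonnegative, and the cost does not increase. □

### 2.2 From palindromes to routes

The next result allows us to ignore the capacity from now on. It adapts tour partitioning [12].

**Proposition 2.** Given a family $\Pi$ in which every request occurs, one can find in polynomial time a feasible palindromic route of cost at most $3\operatorname{val}(\Pi)+(4+\rho)\mathrm{OPT}$.

**Proof.** Mark one occurrence of each request and give demand zero to its other occurrences. Starting from its head, cut each palindrome greedily into maximal consecutive blocks of demand at most $Q$. Let $\Pi'$ be the family of blocks, and write $h(\Pi')=h(\Pi)+h'$. Each new head $j$ is a marked occurrence, and $q_j$ plus the demand of the preceding block exceeds $Q$.

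To bound $\tau(h')$, start from the vector $2g$. For each marked occurrence $i$ outside the last block of its palindrome, move $g_i$ units step by step to the head of the next block. Every request keeps its second share $g_i$, so the resulting vector is at least $h'$.

At most one unit passes over each step $(i,j)$ of a palindrome. The numbers $w_{ij}+b_j-b_i$ are nonnegative by (1), and their sum along a palindrome is at most its cost. Proposition 1 therefore gives
$$\tau(h')\le 2\,\mathrm{OPT}+c(\Pi).$$
A cut between $i$ and $j$ changes the total cost of the palindromes by $b_i-w_{ij}\le b_j$. Hence $c(\Pi')\le c(\Pi)+\tau(h')$, and
$$\operatorname{val}(\Pi')\le\operatorname{val}(\Pi)+2\tau(h')\le3\operatorname{val}(\Pi)+4\,\mathrm{OPT}.$$

By Fact A, an integer circulation attains $\tau(h(\Pi'))$. After discarding unnecessary cycles, it consists of at most $|\Pi'|$ cycles. Add to it a closed walk through $N$ of cost at most $\rho\,\mathrm{OPT}$, obtained by applying Fact B to a cheapest circulation satisfying the hypothesis of that fact. The result is connected and Eulerian.

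Follow an Euler tour from the depot, and replace $h(\Pi')_i$ traversals of each arc $(i,n+i)$ by the blocks with head $i$. Finally, skip every intermediate visit that does not belong to a marked occurrence. The resulting route is feasible and palindromic, and it costs at most $\operatorname{val}(\Pi')+\rho\,\mathrm{OPT}$. □

## 3 Mathematical Formulation

We represent a palindrome $(i_1,\dots,i_k)$ by the closed walk $r,i_1,\dots,i_k,r$, where $r$ is a new node. Let $f\ge0$ be a circulation in the complete directed graph on $P\cup\{r\}$, and let $x\ge0$ be a circulation in $G$. Consider the linear program

$$\text{(PAL)}\qquad\text{Minimize}\quad\sum_{i,j\in P}w_{ij}f_{ij}+\sum_{i\in P}b_if_{ir}+\sum_{(u,v)\in A}c_{uv}x_{uv} \tag{2}$$

subject to

$$f(\delta^-(S))\ge1\qquad\forall S\subseteq P,\ S\ne\emptyset \tag{3}$$

$$x_{i,n+i}\ge f_{ri}\qquad\forall i\in P. \tag{4}$$

Constraints (3) can be separated by minimum cut computations, so (PAL) is solvable in polynomial time. We denote its optimal value by $\Lambda$.

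### 3.1 The value of the formulation

The following bound uses a heavy path decomposition in the manner of [17].

**Proposition 3.** If a feasible route has cost $L$ and $p$ PD arcs, then $\Lambda\le2(1+\log p)L$. If the route is palindromic, then $\Lambda\le2L$.

**Proof.** A family $\Pi$ containing all requests gives a solution of (PAL) of value $\operatorname{val}(\Pi)$. Suppose that $\Pi$ comes from a palindromic route of cost $L$ on any subset of the requests. Then $c(\Pi)\le L$, and deleting all requests except the heads shows that $\tau(h(\Pi))\le L$. This proves the second claim.

For a general route, let the parent of a request be the request directly beneath it in the stack. This defines a forest with $p$ leaves. Put a request in class $\lfloor\log k\rfloor$ if its subtree has $k$ leaves.

A request has at most one child in its own class. Also, if a request and one of its descendants have the same class, then so do all requests between them. Each class is therefore a union of paths, and no request of one path is an ancestor of a request of another. The restriction of the route to a class is thus palindromic. There are at most $1+\log p$ classes, and $\operatorname{val}$ is subadditive. □

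### 3.2 The structure of an optimal solution

Fix an optimal solution $(f,x)$ and let $E=\{(i,j)\in P\times P:f_{ij}>0\}$. A set $S\subseteq P$ is *tight* if $f(\delta^-(S))=1$. The next two propositions carry the laminar structure of [19, 20] over to (PAL).

**Proposition 4.** One can find in polynomial time potentials $\pi_i$, a laminar family $\mathcal L$ of tight sets, and numbers $y_S>0$ for $S\in\mathcal L$, such that each $S\in\mathcal L$ induces a strongly connected subgraph of $(P,E)$ and
$$\sum_Sy_S=\Lambda,\qquad w_{ij}=\pi_j-\pi_i+\sum_{S:(i,j)\in\delta^-(S)}y_S\quad\forall(i,j)\in E. \tag{5}$$

**Proof.** All constraints of (PAL) except (3) are homogeneous. By duality and complementary slackness, (5) has a solution with $y\ge0$ supported on tight sets. Tight sets define minimum cuts of the undirected graph with capacities $f_{uv}+f_{vu}$. There are $O(n^2)$ such cuts, and they can be listed in polynomial time [15].

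Among the nonnegative solutions $y$ of (5) supported on tight sets, find one minimizing $\sum_Sy_S\,\varphi(|S|)$, where $\varphi(k)=k(2n-k)$. Let $\mathcal L$ be its support. Note that $\varphi$ is strictly increasing and strictly concave on $[0,n]$.

Suppose that $S,T\in\mathcal L$ intersect and are not nested. The sum $f(\delta^-(S))+f(\delta^-(T))=2$ equals $f(\delta^-(S\cap T))+f(\delta^-(S\cup T))$ plus the flow between $S\setminus T$ and $T\setminus S$. By (3), the latter flow is zero and both $S\cap T$ and $S\cup T$ are tight. Moving weight from $S,T$ to $S\cap T,S\cup T$ preserves (5) and decreases the objective, a contradiction.

Suppose next that $S\in\mathcal L$ is not strongly connected. Then some nonempty $S'\subsetneq S$ receives no arc of $E$ from $S\setminus S'$. By (3), the sets $S'$ and $S$ are entered by the same arcs of positive flow. Moving $y_S$ to $S'$ gives another contradiction. □

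The last sum in (5) is the *reduced cost* of $(i,j)$. For a circulation or closed walk in $(P,E)$, the reduced cost equals the $w$-cost.

A *cluster* is a maximal member of $\mathcal L$ or a single request contained in no member of $\mathcal L$. Let $\mathcal V$ be the set of clusters. The *weight* of a cluster $v$ is $\ell(v)=2\sum_{S\subseteq v}y_S$. Thus $\ell(\mathcal V)=2\Lambda$, and every cluster of positive weight is tight.

**Proposition 5.** The following statements hold for every cluster $v$, and the walks can be found in polynomial time.

a) An arc of $E$ entering $v$ has reduced cost at most $\ell(v)/2$. For $i,j\in v$, there is a path from $i$ to $j$ inside $v$ of reduced cost at most $\ell(v)/2$.

b) Some closed walk through all requests of $v$ has $w$-cost at most $3\rho\,\ell(v)/2$.

**Proof.** The claim about entering arcs is immediate, and the others are trivial when $|v|=1$.

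We show by induction that any two requests of a set $S\in\mathcal L$ are joined inside $S$ by a path that meets each member of $\mathcal L$ in at most one subpath. Contract the maximal members of $\mathcal L$ properly contained in $S$, take a simple path, and complete it inductively inside the contracted sets. Such a path enters each member at most once, which proves a).

For b), fix $o\in v$ and keep $f$ on the arcs inside $v$. Replace the unit of flow entering $v$ by flow sent from $o$ along the paths of a). Send the unit leaving $v$ to $o$ in the same way. This gives a circulation on $v$ of cost at most $3\ell(v)/2$.

By (3), at least one unit enters each nonempty subset of $v\setminus\{o\}$. By flow conservation, the same holds for the complements of these subsets. Fact B now applies. □

Let $\Gamma$ be the multigraph obtained from $(P,E)$ by contracting the clusters and deleting loops. The *weight* of an arc of $\Gamma$ is the weight of the cluster it enters. By Proposition 5a), a walk in $\Gamma$ expands into a walk in $(P,E)$ at a reduced cost of at most $\ell(v)$ for each visit to a cluster $v$. In particular, a closed walk expands at a $w$-cost no greater than its weight.

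## 4 Approximation Algorithm

We now construct a family of palindromes of value $O(\Lambda)$ that contains all requests. A multiset of arcs is called *balanced* if every node has equal indegree and outdegree. Unions of multisets count multiplicities.

### 4.1 Covering procedure

**Proposition 6.** Let $\mathcal Z$ be a partition of $\mathcal V$ into sets that induce strongly connected subgraphs of $\Gamma$. One can find in polynomial time a balanced multiset $F$ of arcs of $\Gamma$ and a family $\Pi$ of palindromes such that:

a) every cluster of positive weight has indegree at most 4 in $F$;

b) $\operatorname{val}(\Pi)\le84\Lambda$;

c) every $Z\in\mathcal Z$ is entered by an arc of $F$ or contains a request of $\Pi$.

**Proof.** *Auxiliary nodes.* We begin with a device from [18]. View $f$ as a circulation on $\Gamma$ together with $r$. For each $Z$ in turn, decompose the flow on the arcs incident with $Z$ into cycles inside $Z$ and *traversals*. A traversal consists of an entering arc, a path in $Z$ and a leaving arc.

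By (3), we can select traversals of total amount exactly one. Remove their flow inside $Z$, and attach the corresponding portions of their entering and leaving arcs to a new node $a_Z$.

In the resulting circulation, each $a_Z$ has throughput one and each cluster of positive weight has throughput at most one. Every arc is a copy of an original arc, and four copies per arc suffice. By repeatedly removing cycles that avoid $r$, write this circulation as $f^1+f^2$, where $f^1$ avoids $r$ and every cycle of $f^2$ contains $r$. Call $Z$ *cyclic* if $f^1$ sends at least $1/2$ through $a_Z$.

*Construction of $F$.* Apply Fact A to $2f^1$ on its support. We obtain an integer circulation whose throughput is at least one at $a_Z$ for each cyclic $Z$, and at most two at every auxiliary node and every cluster of positive weight.

Decompose it into cycles and keep those that meet an auxiliary node. Replace each passage through $a_Z$ by a simple path in $Z$ between the corresponding entering and leaving arcs. The result $F$ enters every cyclic $Z$. A cluster of positive weight is visited at most twice directly and at most twice by the inserted paths. This proves a).

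*Fractional palindromes.* Fix a request $o_Z$ in each $Z$. Decompose $f^2$ into paths $\alpha$ from $r$ to $r$, with amounts $\lambda_\alpha$. Suppose that $\alpha$ starts with a copy of $(r,i)$, meets the auxiliary nodes $a_{Z_1},\dots,a_{Z_k}$, and ends with a copy of $(j,r)$. Associate with $\alpha$ the palindrome
$$(i,o_{Z_1},\dots,o_{Z_k},j).$$
Let $C$ be the sum of the costs of these palindromes, weighted by $\lambda_\alpha$.

The path $\alpha$ expands into a walk in $(P,E)$ through these requests. A visit to a cluster $v$ contributes at most $\ell(v)$ to its reduced cost. A visit to $a_Z$ contributes at most $2\ell(Z)$, by using one simple path of clusters to reach $o_Z$ and another to leave it. The weighted sum of the reduced costs is therefore at most $3\ell(\mathcal V)=6\Lambda$. The potentials contribute
$$\sum_j\pi_j(f_{jr}-f_{rj})=\sum_{(i,j)\in E}f_{ij}(\pi_j-\pi_i)\le\sum_{(i,j)\in E}f_{ij}w_{ij}.$$
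The final requests contribute $\sum_jb_jf_{jr}$. With $z_i=f_{ri}$, it follows from (2) and (4) that
$$C+\tau(z)\le7\Lambda. \tag{6}$$

*Choice of the heads.* The entries of $z$ may be too small to round up, so we first concentrate them. Initially all paths are *inactive*. Process the nodes $a_Z$ of the noncyclic sets in a topological order of the support of $f^2$ without $r$. If the active paths through $a_Z$ have total amount less than $1/4$, activate all other paths through $a_Z$ and let $m_{o_Z}$ be their total amount. All other entries of $m\in\mathbb R^P_+$ are zero.

More than $1/2$ unit of $f^2$ passes through each processed node. Hence every nonzero entry of $m$ exceeds $1/4$. Also, each processed node carries at least $1/4$ unit on paths activated at that node or earlier along the path.

Each path is activated at most once. When $\alpha$ is activated at $a_Z$, move $\lambda_\alpha$ units of $z$ from the head $i$ of its palindrome to $o_Z$. By (1) and the triangle inequality, $w_{i,o_Z}+b_{o_Z}$ is at most the cost of this palindrome. The resulting vector is at least $m$, so Proposition 1 and (6) give
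$$\tau(m)\le\tau(z)+C\le7\Lambda. \tag{7}$$

*Construction of $\Pi$.* Discard the paths that remain inactive. In each other palindrome, keep only the terms $o_Z$ from the activation point onward. By (1), this does not increase its cost.

The shortened palindromes form a flow of cost at most $C$ in an acyclic network on the nodes $o_Z$. In this network, a source supplies $m_{o_Z}$ units to $o_Z$ at no cost, inner arcs have cost $w$, and arcs to a sink have cost $b$.

Multiply this flow by four. Impose capacity $\lceil4m_{o_Z}\rceil\le8m_{o_Z}$ on each source arc, and throughput at least one at $o_Z$ for each noncyclic $Z$. Fact A gives an integer flow, whose paths form a family $\Pi$ with $c(\Pi)\le4C$ and $h(\Pi)\le8m$. This establishes c). By (6) and (7), $\operatorname{val}(\Pi)\le28\Lambda+56\Lambda$, which is b). □

### 4.2 Merging procedure

The next procedure adapts the algorithm of Svensson [18]. It calls Proposition 6 repeatedly, but keeps the palindromes of the last call only. Their linking cost is therefore paid just once.

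Define the *size* of a cluster as $s(v)=\ell(v)+\Lambda/n$, so that $s(\mathcal V)\le3\Lambda$. We maintain a partition of $\mathcal V$ into *cells*. Each cell $W$ has a *rank* $R(W)$ and a closed walk $T(W)$ in $\Gamma$ that visits all of $W$, and possibly other clusters. They satisfy
$$R(W)\le2s(W),\qquad\text{weight of }T(W)\le6R(W). \tag{8}$$
In particular, $\sum_WR(W)\le6\Lambda$. Initially each cluster $v$ is a cell of rank $s(v)$ with a trivial walk.

The procedure runs in *phases*. At the start of a phase, order the cells by nonincreasing rank, and let $H$ be the union of their walks. The *leader* of a set of clusters is the first cell that it meets. Each cell lies in one component of $(\mathcal V,H)$, so different components have different leaders. An *iteration* consists of the following steps.

1. Apply Proposition 6 to the components of $(\mathcal V,H)$, obtaining $F$ and $\Pi$. Delete each component of $F$ that lies within one component of $H$.

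2. For each cell $W$, let $U(W)$ be the set of clusters in the remaining components of $F$ whose leader is $W$. If $s(U(W))>3R(W)$ for some $W$, update the cells as described below and start a new phase.

3. Set $X=\emptyset$. Call a component of $(\mathcal V,H\cup F\cup X)$ *served* if it contains a request of $\Pi$.

4. If all components are served, return $H^*=H\cup F\cup X$ and $\Pi$. Otherwise, let $Z$ be the unserved component whose leader $W$ comes last.

5. If $\Gamma$ has a cycle of weight at most $12R(W)$ with nodes both inside and outside $Z$, add it to $X$, *charge* it to $W$, and go to Step 4. Otherwise *commit* $Z$: add to $H$ the arcs of $F\cup X$ inside $Z$, and start a new iteration.

For the update in Step 2, write $U=U(W)$. Make $U$ a new cell of rank $s(U)$, whose walk traverses $T(W)$ and the components of $F$ with leader $W$. Remove the clusters of $U$ from the old cells. Replace each old cell that now violates $R\le2s$ by singleton cells in their initial state.

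The new walk is connected because each of these components meets $W$. Its weight is at most $6R(W)+4s(U)\le6s(U)$, so (8) is preserved.

**Proposition 7.** The procedure runs in polynomial time. The multiset $H^*$ is balanced and has weight at most $260\Lambda$, and each component of $(\mathcal V,H^*)$ contains a request of $\Pi$.

**Proof.** The multisets $H$, $F$ and $X$ remain balanced. Hence the components of $H$ are strongly connected, as Step 1 requires.

*Running time.* Step 5 can be implemented with shortest paths, and each added cycle merges components. A committed set $Z$ is unserved, so each component of $H$ inside it is entered by an arc of $F$. Thus $Z$ contains at least two components of $H$, and a phase has at most $n$ iterations.

To bound the number of phases, consider
$$\Psi=\sum_WR(W)\,\bigl(2s(W)-R(W)\bigr).$$
Each term lies between $0$ and $s(W)^2$, so $0\le\Psi\le9\Lambda^2$. In an update, every old cell meeting $U$ has rank at most $R(W)<s(U)/3$. Removing $U$ from the old cells therefore decreases $\Psi$ by at most $2s(U)^2/3$. The new cell adds $s(U)^2$. Splitting an old cell replaces a negative term by nonnegative ones.

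Hence each update increases $\Psi$ by at least $\Lambda^2/(3n^2)$, and there are at most $27n^2$ updates. If $\Lambda=0$, no update occurs.

*Weight.* Consider the last phase. Initially $H$ has weight at most $6\sum_WR(W)\le36\Lambda$.

A cycle charged to $W$ joins the component led by $W$ either to a served component or to a component with an earlier leader. Thus $W$ is charged at most once per iteration. If the cycle is committed, it joined only unserved components. Then $W$ shares a component of $H$ with an earlier cell and is never charged again.

The committed cycles therefore have total weight at most $12\sum_WR(W)\le72\Lambda$. The same bound holds for $X$ in the final iteration.

By Step 2 and Proposition 6a), the components of $F$ with leader $W$ have total weight at most $12R(W)$ in each iteration. We claim that such components are committed in at most one iteration.

Suppose that one is committed as part of a set $Z$ with leader $W'$. Then $W\subseteq Z$ and $R(W)\le R(W')$. A later component of $F$ with leader $W$ meets $Z$. It is not contained in $Z$, since it would otherwise have been deleted in Step 1. It therefore contains a cycle of weight at most $12R(W')$ with nodes inside and outside $Z$. This contradicts the decision to commit $Z$, and proves the claim.

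Hence the committed components of $F$ have total weight at most $72\Lambda$. The final $F$ has weight at most $4\ell(\mathcal V)=8\Lambda$. The total is at most $(36+72+72+72+8)\Lambda$. □

### 4.3 Performance guarantee

**Proof of Theorem 1.** Expand an Euler tour of each component of $(\mathcal V,H^*)$ into a closed walk in $(P,E)$, and splice in the walks of Proposition 5b). Each resulting walk visits all requests of its component. Their total $w$-cost is at most $(260+3\rho)\Lambda$.

Each of these walks shares a request $i$ with $\Pi$. Replace one occurrence of $i$ in $\Pi$ by the walk, read from $i$ to $i$. This changes neither the heads nor the last requests of the palindromes. The new family contains every request and has value at most $(344+3\rho)\Lambda$. Proposition 2 gives a feasible route of cost at most
$$3(344+3\rho)\Lambda+(4+\rho)\mathrm{OPT}. \tag{9}$$
Proposition 3 completes the proof. □

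The route found is palindromic. Combining (9) with the second part of Proposition 3 gives the following result.

**Corollary 1.** Under the assumptions of Theorem 1, a cheapest feasible palindromic route can be approximated within a constant factor in polynomial time.

## 5 Hardness of Approximation

We construct instances with many levels of nested requests. A path serving a request is forced to follow prescribed tracks at all lower levels. In a negative instance these tracks miss a fixed fraction of the next level, so each level requires additional paths.

Accumulating a gap over levels is an idea used by Chuzhoy and Naor [8]. Our basic graph combines the set cover reduction of Lund and Yannakakis [14] with vector labels like those of Chuzhoy et al. [7]. The recursive substitution resembles that of Abboud et al. [1]. Symbols introduced in Sections 2.1–4 are reused here with new meanings.

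### 5.1 Instances defined by acyclic graphs

Let $B$ be an acyclic directed graph on $P\cup D$ in which each $n+i$ is reachable from $i$. Set $c_{uv}=0$ if $u=0$, if $u=v$, or if $v$ is reachable from $u$ in $B$. Set $c_{uv}=1$ otherwise. The relation $c_{uv}=0$ is transitive, so the triangle inequality holds. There is no capacity constraint.

Removing the depot and the unit-cost arcs from a route of cost $R$ leaves $R$ *pieces*. Each piece is a subsequence of a path of $B$. We fix one such path for each piece and call it a *pass*. A request is *split* if its two nodes lie in different pieces.

**Proposition 8.** The split requests of a feasible route of cost $R$ can be divided into at most $2R$ sets with the following property. Of any two requests in a set, one has both its nodes on a path of $B$ joining the two nodes of the other.

**Proof.** Number the pieces in route order, and classify the split requests by the pair of pieces containing their nodes. The LIFO rule excludes pairs $(a,b)$ and $(a',b')$ with $a<a'<b<b'$. The pairs thus form an outerplanar graph on $R$ vertices, which has at most $2R$ edges.

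If $i$ and $j$ have the same pair and $i$ precedes $j$, then $n+j$ precedes $n+i$. Hence $B$ has a path through $i,j,n+j,n+i$. □

This also shows that palindromic routes cannot improve the order of the ratio in Theorem 1. Let $B$ be a single path along which $n=2^k-1$ requests are nested as a complete binary tree, so that $\mathrm{OPT}=1$. Given a palindromic route of cost $R$, take as classes the sets of Proposition 8 and the unsplit requests of each piece.

Within a class, the descendants of any member form a chain. The class of the root therefore avoids one of its two subtrees. By induction, at least $k$ classes are needed, so $R\ge k/3$.

### 5.2 The basic graph

We use the following standard form of the PCP and parallel repetition theorems [3, 16].

**Fact C.** There is a constant $\beta>0$ with the following property. For each $t\ge1$, a 3SAT formula of size $\nu$ can be transformed in time $\nu^{O(t)}$ into a regular bipartite graph on $U\cup V$, with $|U|=|V|$, and maps $\pi_{uv}:\mathbb Z_\sigma\to\mathbb Z_\sigma$ on its edges, where $\sigma=7^t$. A labeling $a:U\cup V\to\mathbb Z_\sigma$ *satisfies* $uv$ if $\pi_{uv}(a(u))=a(v)$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a fraction $2^{-\beta t}$ of them.

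The regular form is obtained from the repeated clause–variable game for 3SAT-5 [10] by taking $3^t$ copies of each clause tuple and $5^t$ copies of each variable tuple. Copying does not change the value of the game.

Fix an integer $x\ge2$, which will be the gap. Choose $t=O(\log x)$ with $2^{-\beta t}\le1/(256x^2)$, and set $\delta=2^{-16x-5}$. Partition the edges of the bipartite graph into perfect matchings.

A *player* is an element of $(U\cup V)\times\mathbb Z_\sigma$, and a *slot* is an element of $U\times\mathbb Z_\sigma\times\{0,1\}$. There are $K_0=2|U|\sigma$ of each. A *pattern* consists of one of the matchings and a function $b:\mathbb Z_\sigma\to\{0,1\}$. If $uv$ is in the matching of the pattern, then:

- player $(u,y)$ with label $a$ occupies the slot $(u,\ y+a,\ b(\pi_{uv}(a)))$;
- player $(v,y)$ with label $a$ occupies the slot $(u,\ y+a,\ 1-b(a))$.

Different labels of one player occupy different slots. If all players follow a labeling that satisfies every edge, each slot is occupied exactly once.

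**Proposition 9.** Suppose that the formula is unsatisfiable and that the players use sets of labels of average size at most $4x$. Under a uniformly random pattern, the expected fraction of unoccupied slots is at least $4\delta$.

**Proof.** For a vertex $u$ on either side, let $L_y(u)$ be the set of labels $a$ used by player $(u,y-a)$. Choose $y$ and an edge $uv$ uniformly at random. The expected value of $|L_y(u)|+|L_y(v)|$ is at most $8x$, so this sum is at most $16x$ with probability at least $1/2$.

For fixed $y$, label each vertex by a random member of its set $L_y$, or arbitrarily if the set is empty. Consider an edge for which the sum is at most $16x$ and $\pi_{uv}(L_y(u))$ meets $L_y(v)$. It is satisfied with probability at least $1/(64x^2)$. By the choice of $t$, at most a quarter of the edges are of this kind.

Thus, with probability at least $1/4$, the sets $\pi_{uv}(L_y(u))$ and $L_y(v)$ are disjoint and have total size at most $16x$. In that case, with probability at least $2^{-16x}$, the function $b$ is $0$ on the first set and $1$ on the second. The slot $(u,y,1)$ is then unoccupied. Half of all slots have this form, so the expected fraction is at least $2^{-16x-3}=4\delta$. □

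Now set
$$T=\sigma K_0/\delta^2,\qquad m=8x/\delta,\qquad M=T^{m+1},\qquad d=\lceil\log K_0\rceil,\qquad Y=\mathbb Z_M^d.$$
Assign distinct vectors $e_\kappa\in\{0,1\}^d$ to the players $\kappa$. For each $h\in\{1,\dots,T\}$ and each *position* $z\in Y$, choose an independent uniformly random pattern.

The *basic graph* $\Omega$ has layers $0,\dots,T+1$, each with $K=K_0|Y|$ nodes. The first and last layers are copies of the set $X$ of pairs (player, position). The nodes of the $T$ *inner* layers are pairs (slot, position).

For each player $\kappa$, position $z$ and label $a$, define a path called a *track*:

- it starts at $(\kappa,z)$ in layer $0$;
- in inner layer $h$ it has position $z+he_\kappa$, and its slot is the one occupied by $\kappa$ with label $a$ under the pattern of that layer and position;
- it ends at $\phi(\kappa,z)=(\kappa,z+(T+1)e_\kappa)$ in layer $T+1$.

The arcs of $\Omega$ are those of the tracks. Each arc changes the position by a vector $e_\kappa$, and we call $\kappa$ its *color*. At most one track of a given player passes through any inner node. Consequently, *every path of one color from layer $0$ to layer $T+1$ is a track*.

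Call $\Omega$ *deficient* if every set of at most $2xK$ tracks misses at least $\delta TK$ inner nodes.

**Proposition 10.** If the formula is satisfiable, then some $K$ tracks partition the nodes of $\Omega$. Otherwise, $\Omega$ is deficient with probability at least $2/3$.

**Proof.** In the first case, take for every $(\kappa,z)$ the track given by a satisfying labeling.

In the second case, fix a set of at most $2xK$ triples $(\kappa,z,a)$. At layer $h$ and position $z$, player $\kappa$ uses the labels $a$ for which $(\kappa,z-he_\kappa,a)$ belongs to this set. These label sets do not depend on the patterns. In each layer, their average size is at most $4x$ for at least half of the positions.

By Proposition 9, the expected fraction of missed inner nodes is at least $2\delta$. This fraction is an average of $T|Y|$ independent variables in $[0,1]$. By Hoeffding's inequality, it is less than $\delta$ with probability at most $\exp(-2\delta^2T|Y|)=\exp(-2\sigma K)$. There are at most $2^{\sigma K}$ sets of triples, so the probability that any of them fails is less than $1/3$. □

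### 5.3 The recursive construction

We define acyclic graphs $B_0,\dots,B_m$. The graph $B_j$ has *entries* and *exits*, both indexed by $X^j$, and an associated permutation $\Phi_j$ of $X^j$. The graph $B_0$ is a single arc from its entry to its exit, and $\Phi_0$ is the identity.

To obtain $B_j$, replace each inner node $s$ of $\Omega$ by a copy $B(s)$ of $B_{j-1}$. Replace each node $s$ of the first layer by new entries $(s,\xi)$, for $\xi\in X^{j-1}$. Similarly, replace each node $s$ of the last layer by new exits $(s,\xi)$.

For each arc $(s,s')$ of $\Omega$ and each $\xi$, add an arc from exit $\xi$ of $B(s)$ to entry $\xi$ of $B(s')$. If $s$ is in the first layer or $s'$ is in the last, use the corresponding new node instead. Define
$$\Phi_j(s,\xi)=\bigl(\phi(s),\ \Phi_{j-1}^{\,T}(\xi)\bigr),$$
where the exponent denotes iteration. By following tracks recursively, one sees that exit $\Phi_j(\eta)$ is reachable from entry $\eta$.

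The instance is given by $B=B_m$ and the costs of Section 5.1. In each copy of $B_j$, every entry $\eta$ is the pickup node of a request of *level* $j$, whose delivery node is exit $\Phi_j(\eta)$ of that copy. Every node belongs to exactly one request, and the number of requests of level $j$ is
$$n_j=K^mT^{m-j}.$$
A path that leaves a copy cannot return to it. Hence every other pickup node on a path joining the two nodes of a request belongs to a lower level.

**Proposition 11.** Let $j\ge1$. Every path of $B_j$ from entry $(s,\xi)$ to exit $\Phi_j(s,\xi)$ projects onto a track of $\Omega$. In each inner layer $h$, it crosses a copy of $B_{j-1}$ from entry $\Phi_{j-1}^{h-1}(\xi)$ to exit $\Phi_{j-1}^{h}(\xi)$.

**Proof.** We prove a stronger statement by induction on $j\ge0$. Let $k\le T^{m-j}$, and consider paths of $B_j$ from entry $\eta_{i-1}$ to exit $\eta_i$, for $i=1,\dots,k$, where $\eta_k=\Phi_j^k(\eta_0)$. We claim that $\eta_i=\Phi_j^i(\eta_0)$ for all $i$, and that each path has the stated form if $j\ge1$. The case $j=0$ is trivial.

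Let $j\ge1$ and $\eta_0=((\kappa,z),\xi)$. The projections of the paths onto $\Omega$ have $k(T+1)<M$ arcs in total. Their displacements are 0–1 vectors whose sum is $k(T+1)e_\kappa$ modulo $M$. This equality therefore holds over the integers, which forces every displacement to equal $e_\kappa$. Each projection has one color and is thus a track.

The paths cross $kT\le T^{m-j+1}$ copies of $B_{j-1}$. The exit index of each crossing is the entry index of the next. The first index is $\xi$ and the last is $\Phi_{j-1}^{kT}(\xi)$. The induction hypothesis determines all intermediate indices, which proves the claim. □

**Proposition 12.** If the formula is satisfiable, then $\mathrm{OPT}\le K^m$. If $\Omega$ is deficient, then $\mathrm{OPT}>xK^m$.

**Proof.** Suppose that the formula is satisfiable. We show that the nodes of $B_j$ can be partitioned into paths from $\eta$ to $\Phi_j(\eta)$, for $\eta\in X^j$, each of which serves its requests in LIFO order. This is clear for $j=0$.

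For $j\ge1$, take each of the $K$ tracks of Proposition 10 with each initial index $\xi$, and cross the copies of $B_{j-1}$ along the paths already constructed. Since $\Phi_{j-1}$ is a permutation, every path of every copy is used exactly once. Each new path encloses a sequence of LIFO paths between a pickup and its delivery. Concatenating the $K^m$ paths of $B_m$ gives a feasible route of cost at most $K^m$.

Now suppose that $\Omega$ is deficient and that a feasible route has cost $R\le xK^m$. An *incidence of level $j$* is a pair consisting of a pass and a request of level $j$ whose two nodes lie on that pass. Let $A_j$ be the number of these incidences. A pass meets at most $T^{m-j}$ copies of $B_j$ and contains at most one entry of each. Hence
$$A_j\le RT^{m-j}\le xn_j. \tag{10}$$

Fix $j\ge1$. By Proposition 11, each incidence of level $j$ yields $T$ incidences of level $j-1$ on the same pass. These $TA_j$ *inherited* incidences are distinct.

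Group the requests of level $j$ by their copy of $B_j$ and by the index $\xi$ of their entry $(s,\xi)$. There are $n_j/K$ groups. By (10), at least half of them have at most $2xK$ incidences. The tracks of the incidences of such a group miss at least $\delta TK$ inner nodes.

Let $s'$ be one of these nodes, in layer $h$, and consider the request at entry $\Phi_{j-1}^{h-1}(\xi)$ of $B(s')$. By Proposition 11 and the injectivity of $\Phi_{j-1}$, it could inherit an incidence only from this group. It therefore has no inherited incidence. Different choices of the group and of $s'$ give different requests. Thus at least
$$\frac{n_j}{2K}\,\delta TK=\frac{\delta}{2}\,n_{j-1}$$
requests of level $j-1$ have no inherited incidence.

Each set in Proposition 8 contains at most one request of each level. Since $T\ge8x/\delta$, the number of split requests of level $j-1$ is at most
$$2xK^m\le\frac{2x}{T}\,n_{j-1}\le\frac\delta4\,n_{j-1}.$$
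Every unsplit request has an incidence. Hence $A_{j-1}\ge TA_j+\delta n_{j-1}/4$, that is,
$$\frac{A_{j-1}}{n_{j-1}}\ge\frac{A_j}{n_j}+\frac\delta4.$$
Summing over $j=1,\dots,m$ gives $A_0/n_0\ge m\delta/4=2x$, which contradicts (10). □

**Proof of Theorem 2.** For a formula of sufficiently large size $\nu$, take $x=\lceil\log\log\nu\rceil$. Then $1/\delta$, $m$, $d$ and $\log T$ are bounded by polynomials in $\log\nu$. So is
$$\log K=\log K_0+d(m+1)\log T.$$
Since $n\le2(KT)^m$, the instance can be constructed in randomized quasi-polynomial time. Moreover, $\gamma\log\log n\le x$ for an absolute constant $\gamma>0$.

Run a $\gamma\log\log n$-approximation algorithm on this instance, and accept if the route found costs at most $xK^m$. By Propositions 10 and 12, a satisfiable formula is always accepted, and an unsatisfiable one is rejected with probability at least $2/3$. □

## 6 Conclusions

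With one depot and the triangle inequality, the asymmetric TSPPDL can be approximated within $O(\log n)$ for arbitrary demands and capacity. Its palindromic variant, like the ATSP, admits a constant ratio. Unrestricted nesting forces a ratio $\Omega(\log\log n)$ unless $\mathcal{NP}$ has randomized quasi-polynomial-time algorithms. The constants in (9) are large and have not been optimized.

The two bounds do not match, and closing the gap remains open. The example of Section 5.1 shows that a sublogarithmic ratio would require an algorithm that nests palindromes. We have also not treated distinct origin and destination depots, which may behave differently when returning to the origin is expensive.

## References

[1] A. Abboud, G. Bodwin, and S. Pettie. A hierarchy of lower bounds for sublinear additive spanners. *SIAM Journal on Computing*, 47:2203–2236, 2018.

[2] L. Alfandari and S. Toulouse. Approximation of the double traveling salesman problem with multiple stacks. *Theoretical Computer Science*, 877:74–89, 2021.

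[3] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45:501–555, 1998.

[4] F. Carrabs, R. Cerulli, and J.-F. Cordeau. An additive branch-and-bound algorithm for the pickup and delivery traveling salesman problem with LIFO loading. Technical Report CIRRELT-2007-12, 2007.

[5] F. Carrabs, J.-F. Cordeau, and G. Laporte. Variable neighborhood search for the pickup and delivery traveling salesman problem with LIFO loading. *INFORMS Journal on Computing*, 19:618–632, 2007.

[6] M. Christalla and V. Traub. Approximation algorithms for asymmetric multi-path TSP. arXiv:2611.26188, 2026.

[7] J. Chuzhoy, V. Guruswami, S. Khanna, and K. Talwar. Hardness of routing with congestion in directed graphs. In *Proceedings of STOC*, 2007.

[8] J. Chuzhoy and J. Naor. New hardness results for congestion minimization and machine scheduling. *Journal of the ACM*, 53:707–721, 2006.

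[9] J.-F. Cordeau, M. Iori, G. Laporte, and J.J. Salazar González. A branch-and-cut algorithm for the pickup and delivery traveling salesman problem with LIFO loading. *Networks*, 55:46–59, 2010.

[10] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45:634–652, 1998.

[11] Z. Friggstad. Multiple traveling salesmen in asymmetric metrics. In *Proceedings of APPROX*, 2013.

[12] M. Haimovich and A.H.G. Rinnooy Kan. Bounds and heuristics for capacitated routing problems. *Mathematics of Operations Research*, 10:527–542, 1985.

[13] S.P. Ladany and A. Mehrez. Optimal routing of a single vehicle with loading constraints. *Transportation Planning and Technology*, 8:301–306, 1984.

[14] C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *Journal of the ACM*, 41:960–981, 1994.

[15] H. Nagamochi, K. Nishimura, and T. Ibaraki. Computing all small cuts in an undirected network. *SIAM Journal on Discrete Mathematics*, 10:469–481, 1997.

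[16] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27:763–803, 1998.

[17] D.D. Sleator and R.E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26:362–391, 1983.

[18] O. Svensson. Approximating ATSP by relaxing connectivity. In *Proceedings of FOCS*, 2015.

[19] O. Svensson, J. Tarnawski, and L.A. Végh. A constant-factor approximation algorithm for the asymmetric traveling salesman problem. *Journal of the ACM*, 67(6), Article 37, 2020.

[20] V. Traub and J. Vygen. An improved approximation algorithm for the asymmetric traveling salesman problem. *SIAM Journal on Computing*, 51:139–173, 2022.

[21] D. Tu, S. Guo, H. Qin, W.-C. Oon, and A. Lim. The tree representation of feasible solutions for the TSP with pickup and delivery and LIFO loading. In *Proceedings of AAAI*, 2010.

[22] J. Vygen. Better approximation guarantee for asymmetric TSP. arXiv:2603.14334, 2026.

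[23] J. Zhao and M. Xiao. Approximation and inapproximability of non-preemptive dial-a-ride. arXiv:2610.30021, 2026.
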